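# Optimal Derivative Bounds for the Minimal Scaling Factor Between Smoothed Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order control barrier functions (HOCBFs) for collision avoidance differentiate a separation measure several times with respect to the pose. Wei et al. proved that the minimal scaling factor of two disjoint convex primitives is $\mathcal C^k$ when their scaling functions are $\mathcal C^{k+1}$ and one has a positive definite Hessian. However, bodies with edges must be smoothed before this result applies, and it does not say how large the derivatives then become. This work determines their optimal worst-case size. We first give a quantitative form of the theorem for rigid bodies, under a weaker curvature condition that is also necessary. Then, for every convex body and small $\varepsilon$, we construct a smooth scaling function with error $\varepsilon$. For any two bodies and every $k\ge2$, at all poses where the scaling factor lies between 1 and 3, its $k$th derivative is $O(\varepsilon^{1-k})$ in the plane and $O(\varepsilon^{1-k}\ln^{k/2-1}(1/\varepsilon))$ in dimension $n\ge3$. The constants depend only on $n$, $k$, and bounds on the inner and outer radii. Finally, we prove matching lower bounds for every pair of polytopes and all body-fixed convex scaling functions of this accuracy.

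## I. Introduction

### A. Motivation

An HOCBF [2] turns a safety requirement into a linear constraint on the input by differentiating it along the dynamics. Under torque control, the constraint contains second derivatives of the separation between robot and obstacle, and its rate of change contains third derivatives.

Wei et al. [1] measure separation by the *minimal scaling factor* $\alpha^\star$, the value of a convex program built from one *scaling function* per body. Their main result [1, Theorem 2] states that $\alpha^\star$ is $\mathcal C^k$ if the bodies are disjoint, both functions are $\mathcal C^{k+1}$, and one of them has a positive definite Hessian.

Two questions remain. First, the theorem gives no bound on the derivatives. They can be very large: for two squares padded by $\varepsilon$ with the log-sum-exp function, the second derivative is exponential in $1/\varepsilon$ (Example 1). Second, there are many ways to smooth a body, and one would like to know the best of them.

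We show that the optimal worst-case size of the $k$th derivative at accuracy $\varepsilon$ is

$$
E_k(\varepsilon)=
\begin{cases}
\varepsilon^{1-k}, & n=2,\\[2pt]
\varepsilon^{1-k}\big(\ln(1/\varepsilon)\big)^{k/2-1}, & n\ge3.
\end{cases}
\tag{1}
$$

### B. Contributions

Our results hold for $k\ge2$ and fixed dimension $n\ge2$.

- For rigid bodies, we bound $D^k\alpha^\star$ explicitly in terms of the scaling functions at the optimal point (Theorem 2). We need only $\mathcal C^k$ functions and a tangential curvature condition, without which the second derivative does not exist (Theorem 1).
- For arbitrary convex bodies, we construct $\varepsilon$-accurate scaling functions with $\|D^k\alpha^\star\|\le CE_k(\varepsilon)$ wherever $1<\alpha^\star<3$ (Theorem 3). Given bounds on the radii, one function per body serves for all partners and all $k$.
- We prove that the order $E_k(\varepsilon)$ cannot be improved for any pair of polytopes (Theorem 4 and Corollary 1). The bound covers every suitably normalized function that vanishes when two convex $\varepsilon$-approximations of the polytopes touch.

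Section II reviews earlier work, and Sections III and IV fix the setting. Section V proves the general estimate, Section VI gives the constructions, and Section VII gives the lower bound. Section VIII applies the results to HOCBFs, and Section IX concludes.

## II. Related Work

### A. Differentiability of Scaling Factors

Scaling factors go back to the growth distances of Ong and Gilbert [3], and their first derivatives are used in [4], [5]. High-order differentiability is proved in [1], which is the closest work to ours. Thirugnanam et al. [6] obtain smoothness of the distance between smooth strongly convex regions. Escande et al. [7] and Mathew et al. [8] restore differentiability by replacing bodies with strictly convex approximations.

The sufficiency part of Theorem 1 is classical sensitivity analysis [9]. A version for infimal convolutions, also without loss of a derivative, is [10, Lemma 2.2]. Its hypothesis is the nondegeneracy of the relative curvature form of contact kinematics [11].

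### B. Other Smooth Separation Measures

Differentiable measures have also been obtained from generalized alternating projections [12], [13], interior-point smoothing [14], Hölder minima and maxima [15], and surface averages [16]. We are not aware of matching upper and lower bounds on their high-order pose derivatives in terms of accuracy.

### C. Quantitative Smoothing

The order $\varepsilon^{1-k}$ is classical for smoothing a single Lipschitz function, as in the regularized distance [17, Ch. VI]. Second-order optimality is studied in [18], [19]. Our problem differs because the bodies are smoothed separately, and the bound must survive a minimization at every relative orientation.

Our upper bounds borrow several ideas. Condition (6) is a higher-order form of self-concordance [20]. Construction (8) uses the log-Laplace transform, whose self-concordance underlies the entropic barrier [21], with a Gaussian weight as in [12]. Smoothing on both the primal and dual sides appears in [22], and averaging support functions is standard [23, Sec. 3.4].

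## III. Notations

Throughout, $n\ge2$ and $k\ge2$. We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $D^jf(p)[v]^j$ for the $j$th derivative along $v$.

A convex body is a compact convex set with non-empty interior. Polytopes are assumed to be convex bodies. For $\rho\ge1$, $\mathcal S_\rho$ is the class of convex bodies with $\mathbb B\subset A\subset\rho\mathbb B$. Every convex body is in such a class after a choice of origin and unit of length. The support function and polar of $A$ are $\sigma_A$ and $A^\circ$. Its gauge is $\gamma_A(p)=\min\{s\ge0: p\in sA\}=\sigma_{A^\circ}(p)$, which is 1-Lipschitz for $A\in\mathcal S_\rho$.

A pose is $\theta=(o,R)\in\mathbb R^n\times SO(n)$, and the distance between poses is $\|o-o'\|+\|R-R'\|$. For a function $h$ of the pose, $D^kh(\theta)$ is the $k$th derivative at the origin of
$$(v,\Omega)\mapsto h(o+v,e^{\Omega}R),\qquad \Omega^\top=-\Omega .$$

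Positive constants $c,C$ may change between lines and never depend on $\varepsilon$. We write $X\asymp Y$ if $cY\le X\le CY$.

## IV. Preliminaries

Following [1], a scaling function is a $\mathcal C^2$ function $\mathcal F(p,\theta)$ that, for each $\theta$, is convex in $p\in\mathbb R^n$ and takes a value below 1. It represents the set $\{\mathcal F\le1\}$. The minimal scaling factor is

$$
\alpha^\star(\theta)=\min_{p}\ \mathcal F_A(p,\theta)\quad\text{s.t.}\quad \mathcal F_B(p,\theta)\le1 .
\tag{2}
$$

Suppose that the minimum is attained at $p^\star$ and that the sets are disjoint, i.e., $\alpha^\star>1$. By the KKT conditions and [1, Lemma 2], we have $\mathcal F_B=1$ and $\nabla_p\mathcal F_A+\lambda^\star\nabla_p\mathcal F_B=0$ at $p^\star$, with $\lambda^\star>0$ and both gradients nonzero. At this point, define

$$
\nu=\frac{\nabla_p\mathcal F_B}{\|\nabla_p\mathcal F_B\|},\qquad
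M=\nabla_p^2\mathcal F_A+\lambda^\star\nabla_p^2\mathcal F_B .
$$

In the *rigid case*, $\theta$ is the pose of the first body relative to the second, and

$$
\mathcal F_A(p,\theta)=F_A(R^\top(p-o)),\qquad \mathcal F_B(p,\theta)=F_B(p).
\tag{3}
$$

**Definition 1 (Accuracy).** Let $A\in\mathcal S_\rho$ and $0<\varepsilon\le1/4$. A convex $\mathcal C^2$ function $F:\mathbb R^n\to\mathbb R$ is *$\varepsilon$-accurate* for $A$ if $\gamma_A-\varepsilon\le F\le\gamma_A$ on $5A$.

Such a function represents a padded version of $A$, as the next lemma shows.

**Lemma 1.** Let $F$ be $\varepsilon$-accurate for $A$. Then $sA\subset\{F\le s\}\subset(s+\varepsilon)A$ for $1\le s\le3$. Moreover, if $1\le F(p)\le3$, then
$$1\le\|p\|\le4\rho,\qquad \nabla F(p)^\top p\ge1,\qquad 1/(4\rho)\le\|\nabla F(p)\|\le2 .$$

*Proof.* We have $F(0)\le0$ and $F>3$ on $\partial(5A)$, so $F>3$ outside $5A$ by convexity. The inclusions and the bounds on $\|p\|$ follow. Convexity also gives $\nabla F(p)^\top p\ge F(p)-F(0)\ge1$. Finally, $p+\mathbb B\subset5A$, so $\nabla F(p)^\top u\le F(p+u)-F(p)\le1+\varepsilon$ for unit vectors $u$. ∎

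For $\varepsilon$-accurate $F_A$ and $F_B$, the feasible set of (2) is compact. Hence the minimum is attained and $\alpha^\star$ is continuous. We study it on the open set
$$\Theta=\{\theta:\ 1<\alpha^\star(\theta)<3\}.$$
Let $\alpha_{\rm ex}(\theta)=\min_{p\in B}\gamma_A(R^\top(p-o))$ be the scaling factor of the original bodies. Lemma 1 gives
$$\alpha^\star\le\alpha_{\rm ex}\le\alpha^\star+(1+\rho)\varepsilon\quad\text{on }\Theta .$$
Thus $\alpha^\star$ errs on the safe side, by at most $(1+\rho)\varepsilon$.

## V. Differentiable Optimization

We first identify when the derivatives of $\alpha^\star$ exist and then estimate them. Both steps use the following standard fact.

**Lemma 2.** Let $W(x,\zeta)$ be $\mathcal C^k$ near the origin, with $\partial_xW(0)=0$ and $\partial_x^2W(0)$ invertible. Let $x(\zeta)$ be the nearby solution of $\partial_xW=0$. Then $W(x(\zeta),\zeta)$ is $\mathcal C^k$. Its $k$th derivative at $0$ is a universal polynomial in $(\partial_x^2W(0))^{-1}$ and the derivatives of $W$ at $0$ of orders $2,\dots,k$.

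*Proof.* The implicit function theorem gives $x\in\mathcal C^{k-1}$. Differentiating $\partial_xW=0$ repeatedly expresses $D^jx(0)$, for $1\le j\le k-1$, as such a polynomial. The derivative of $W(x(\zeta),\zeta)$ equals $\partial_\zeta W(x(\zeta),\zeta)$, which is $\mathcal C^{k-1}$. Differentiating it $k-1$ more times proves the claim. ∎

**Theorem 1.** Let $\mathcal F_A,\mathcal F_B$ be $\mathcal C^k$ scaling functions. Suppose that (2) has a minimizer $p^\star$ at $\theta$ and that $\alpha^\star(\theta)>1$.

(a) If $M$ is positive definite on $\nu^\perp$, then $\alpha^\star$ is $\mathcal C^k$ near $\theta$.

(b) In the rigid case, if this condition fails, then $\alpha^\star$ is not twice differentiable at $\theta$.

*Proof.* (a) The Hessian of $\mathcal F_A+\lambda(\mathcal F_B-1)$ in $(p,\lambda)$ is invertible. Indeed, a kernel vector $(u,m)$ satisfies $u\perp\nu$ and $Mu+m\nabla_p\mathcal F_B=0$. This gives $u^\top Mu=0$, so $u=0$ and $m=0$. The nearby critical points have $\lambda>0$ and therefore solve (2), by convexity. Lemma 2 applies.

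(b) Move the origin to $p^\star$ and put $f=\mathcal F_A(\cdot,\theta)$. Take a unit vector $u\perp\nu$ and set $\Omega=\nu u^\top-u\nu^\top$. Let $\alpha(t)$ be the value of (2) after the first body is rotated by $e^{t\Omega}$ about $p^\star$. The surface $F_B=1$ contains a curve
$$p(s)=su-\frac{s^2}{2}\,\frac{u^\top\nabla^2F_B\,u}{\|\nabla F_B\|}\,\nu+o(s^2).$$
For any fixed $K$, Taylor expansion of $\alpha(t)\le f(e^{-t\Omega}p(-Kt))$ gives

$$
\limsup_{t\to0}\frac{\alpha(t)-\alpha(0)}{t^2}\le-K\|\nabla f\|+\frac{K^2}{2}\,u^\top Mu .
\tag{4}
$$

If the condition fails, choose $u$ with $u^\top Mu=0$ and let $K\to\infty$. Then $(\alpha(t)+\alpha(-t)-2\alpha(0))/t^2\to-\infty$, which excludes twice differentiability. ∎

Part (a) contains [1, Theorem 2]. The following example shows why differentiability alone is not enough.

**Example 1.** Let $A=B=[-1,1]^2$, and use for both bodies the log-sum-exp function of [1],
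$$F(p)=\frac1\kappa\ln\frac{\cosh\kappa p_1+\cosh\kappa p_2}{2}.$$
For large $\kappa$ it is $\varepsilon$-accurate with $\varepsilon=(\ln4)/\kappa$. Take $R=I$ and $o$ on the first axis, with $\alpha^\star=2$. By symmetry, $p^\star$ lies on that axis, and $|p_1|\ge1$ in both body frames. There $0<\partial_2^2F=\kappa/(1+\cosh\kappa p_1)\le2\kappa e^{-\kappa}$. Hence $\alpha^\star$ is smooth, but optimizing $K$ in (4) gives $|\alpha''(0)|\ge c\,\varepsilon\,4^{1/\varepsilon}$.

The next theorem is the quantitative form of Theorem 1(a).

**Theorem 2.** Consider the rigid case with $F_A,F_B\in\mathcal C^k$, and a pose $\theta$ with minimizer $p^\star$ and $\alpha^\star(\theta)>1$. Let $b,\Lambda\ge1$ and $0<\tau\le1/\Lambda$. Put $N=M+\Lambda\nu\nu^\top$, and suppose that

$$
\|p^\star-o\|\le b,\qquad M\preceq\Lambda I,\qquad N\succeq\Lambda^{-1}I .
\tag{5}
$$

Suppose also that both $f=\mathcal F_A(\cdot,\theta)$ and $f=F_B$ satisfy $1/b\le\|\nabla f(p^\star)\|\le b$ and

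$$
|D^jf(p^\star)[v]^j|\le b\,\tau^{1-j/2}(v^\top Nv)^{j/2},\qquad v\in\mathbb R^n,\quad 3\le j\le k .
\tag{6}
$$

Then $\alpha^\star$ is $\mathcal C^k$ near $\theta$, and

$$
\|D^k\alpha^\star(\theta)\|\le C(n,k,b)\,\Lambda^{k/2}\,\tau^{1-k/2}.
\tag{7}
$$

*Proof.* See Appendix A. ∎

**Remark 1.** Suitable $b,\Lambda,\tau$ exist exactly when $M$ is positive definite on $\nu^\perp$, because $M\succeq0$. By Theorem 1(b), the estimate therefore covers every such pose at which $\alpha^\star$ is twice differentiable.

## VI. Construction of Scaling Functions

We now choose scaling functions that make (7) small. In this section and Appendix B, constants depend only on $n$, $\rho$, and the order of differentiation.

**Theorem 3.** For $0<\varepsilon\le\varepsilon_0(n,\rho)$, one can assign to each $A\in\mathcal S_\rho$ an $\varepsilon$-accurate function $F_A\in\mathcal C^\infty$ with the following property. For all $A,B\in\mathcal S_\rho$, the value $\alpha^\star$ of (2)–(3) is $\mathcal C^\infty$ on $\Theta$, and for every $k\ge2$,
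$$\sup_\Theta\|D^k\alpha^\star\|\le C(n,k,\rho)\,E_k(\varepsilon).$$

The two cases of (1) are proved below. In both, Lemma 1 supplies the bounds on $\|p^\star-o\|$ and on the gradients required by Theorem 2, and it shows that $\lambda^\star\asymp1$.

### A. Bodies in Three or More Dimensions

Set $\mu=\varepsilon/(24\rho^2)$ and $\tau=\mu/(n\ln(1/\mu))$. Define

$$
F_A(p)=\tau\ln\left(\frac1{\operatorname{vol}A^\circ}\int_{A^\circ}e^{(y^\top p-\mu\|y\|^2/2)/\tau}\,dy\right)+\frac\mu2\left(\|p\|^2-25\rho^2\right).
\tag{8}
$$

We use two facts about a random vector $Y$.

- If its density is a log-concave function times $e^{-a\|y\|^2/2}$ with $a>0$, then $\operatorname{Cov}Y\preceq I/a$ (Brascamp–Lieb [24]).
- If its density is log-concave, then $X=v^\top(Y-\mathbb EY)$ satisfies $\mathbb E|X|^j\le C_j(\mathbb EX^2)^{j/2}$ (the moment form of Borell's lemma [25]).

**Lemma 3.** The function (8) is smooth and $\varepsilon$-accurate. At every point, its Hessian $H$ satisfies $\mu I\preceq H\preceq(\mu+1/\mu)I$, and
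$$|D^jF_A[v]^j|\le C\tau^{1-j/2}(v^\top Hv)^{j/2},\qquad j\ge3 .$$

*Proof.* Let $Y$ have density on $A^\circ$ proportional to the integrand. Differentiation under the integral gives $H=\tau^{-1}\operatorname{Cov}Y+\mu I$, and the first fact gives the bounds on $H$.

For $j\ge3$, $D^jF_A[v]^j$ is $\tau^{1-j}$ times the $j$th cumulant of $v^\top Y$. This cumulant is a linear combination of products of central moments of total order $j$. By the second fact, its magnitude is at most $C(\tau v^\top Hv)^{j/2}$.

Now let $p\in5A$. The integrand is at most $e^{\gamma_A(p)/\tau}$ and $\|p\|\le5\rho$, so $F_A(p)\le\gamma_A(p)$. Choose $y_p\in A^\circ\subset\mathbb B$ with $y_p^\top p=\gamma_A(p)$. The set $(1-\mu)y_p+\mu A^\circ$ occupies a fraction $\mu^n$ of $A^\circ$, and $y^\top p\ge\gamma_A(p)-10\rho\mu$ on it. Therefore
$$F_A(p)\ge\gamma_A(p)-10\rho\mu-\tfrac12\mu-\mu-\tfrac{25}2\rho^2\mu\ge\gamma_A(p)-\varepsilon .\qquad∎$$

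*Proof of Theorem 3 for $n\ge3$.* By Lemma 3, (5) holds with $\Lambda=C/\mu$. Both Hessians are at most $CN$, so (6) holds. For small $\varepsilon$ we also have $\tau\le1/\Lambda$. Then (7) gives the bound $C\mu^{-k/2}\tau^{1-k/2}\le CE_k(\varepsilon)$. ∎

### B. Planar Bodies

In the plane, a different construction removes the logarithm. Regard support functions as functions of the normal angle $\phi$. For small $\mu>0$, let $w$ be the probability density on the circle proportional to $(\mu^2+\sin^2(\phi/2))^{-2}$. Define the body $\mathcal TS$ by $\sigma_{\mathcal TS}=\sigma_S*w+\mu$, and set

$$
S_1=\mathcal T(A^\circ),\qquad S_2=S_1^\circ,\qquad S_3=\mathcal TS_2,\qquad S_4=S_3^\circ .
\tag{9}
$$

The first average rounds the corners of $A$, and the second bends its sides. Let $\gamma=\sigma_{S_4}$, viewed as a function on $\mathbb R^2$.

**Lemma 4.** The function $\gamma$ is smooth away from $0$, and $|\gamma(p)-\gamma_A(p)|\le C\mu\|p\|$. For $1\le\|p\|\le4\rho$, there is $\omega=\omega(p)\in[c\mu,C/\mu]$ such that

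$$
D^2\gamma(p)[v]^2=\omega\,\frac{\det(p,v)^2}{\|p\|^3},
\tag{10}
$$

$$
|D^j\gamma(p)[v]^j|\le C\,D^2\gamma(p)[v]^2\left(\frac{\min(1,\omega)\,\|v\|}{\mu}\right)^{j-2},\qquad j\ge3 .
\tag{11}
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 3 for $n=2$.* Let $\psi$ be smooth, convex, nondecreasing, constant near $0$, and equal to the identity on $[\mu,\infty)$. With suitable constants and $\mu=c\varepsilon$, the function $F_A=\psi\circ\gamma-C\mu$ is smooth and $\varepsilon$-accurate. Wherever $F_A\ge1$, its derivatives are those of $\gamma$.

Fix $\theta\in\Theta$. Lemma 4 assigns a number to each body at $p^\star$. Let $\omega$ be the larger one, and let $q$ be the vector from the origin of that body to $p^\star$. Put $\bar\omega=\max(\omega,1/\omega)\le C/\mu$, and choose
$$\Lambda=C_1\bar\omega,\qquad \tau=c_1\mu^2\bar\omega .$$

By (10), $M\preceq C\omega I$. Lemma 1 gives $|\nu^\top q|\ge1/2$ and $\|q\|\le4\rho$. Thus, for every $C_1\ge1$,
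$$v^\top Nv\ge c\,\omega\left(\det(q,v)^2+(\nu^\top v)^2\right)\ge c\,\omega\|v\|^2 .$$
Hence (5) holds for large $C_1$, and then $\tau\le1/\Lambda$ for small $c_1$.

Inequality (11) remains true for both bodies with this larger $\omega$, and
$$\frac{\min(1,\omega)^2\|v\|^2}{\mu^2}\le C\,\frac{v^\top Nv}{\mu^2\bar\omega}.$$
Since both Hessians are at most $CN$, this proves (6). Now (7) gives $\|D^k\alpha^\star\|\le C\bar\omega\mu^{2-k}\le C\varepsilon^{1-k}$. ∎

## VII. A Lower Bound for Polytopes

We next show that both constructions have optimal order. The obstruction is geometric, so we state it without reference to (2). Two convex bodies *touch* if they meet and their interiors are disjoint.

**Theorem 4.** Let $A,B\subset\mathbb R^n$ be polytopes, $k\ge2$, and $b\ge1$. There are $c,\varepsilon_0>0$, depending only on these data, such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $\tilde A,\tilde B$ be convex bodies with
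$$A\subset\tilde A\subset A+\varepsilon\mathbb B,\qquad B\subset\tilde B\subset B+\varepsilon\mathbb B .$$
Let $\Sigma$ be the set of poses at which $o+R\tilde A$ touches $\tilde B$, and let $U$ be its open $1/b$-neighborhood. Suppose that $h\in\mathcal C^k(U)$ satisfies
$$\|Dh\|\le b\ \text{ on }U,\qquad h=0\ \text{ and }\ \|\partial h/\partial o\|\ge1/b\ \text{ on }\Sigma .$$
Then $\sup_U\|D^kh\|\ge cE_k(\varepsilon)$.

*Proof.* See Appendix C. ∎

The proof lays an edge of one body on a face of the other and rocks it over the rim of that face. For $n\ge3$, the edge can be almost parallel to the rim. Its distance from the rim can then be chosen among about $\ln(1/\varepsilon)$ scales, and at one of them the smoothed face must be unusually flat.

**Corollary 1.** Let $A,B\in\mathcal S_\rho$ be polytopes and let $\varepsilon$ be small. For any $\varepsilon$-accurate $F_A,F_B$ such that $\alpha^\star\in\mathcal C^k(\Theta)$,
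$$\sup_\Theta\|D^k\alpha^\star\|\ge c(A,B,k,\rho)\,E_k(\varepsilon).$$

*Proof.* Take $\tilde A=\{F_A\le2\}$, $\tilde B=\{F_B\le1\}$, and $h=\alpha^\star-2$. By Lemma 1, these bodies contain $2A$ and $B$ and lie within $\rho\varepsilon$ of them. Also, $h=0$ on $\Sigma$.

For $\theta\in\Theta$ with minimizer $p^\star$, we have $\alpha^\star\le\mathcal F_A(p^\star,\cdot)$ with equality at $\theta$. The first derivatives of the two sides therefore agree there. Lemma 1 gives $\|Dh\|\le C$ and $\|\partial h/\partial o\|\ge1/(4\rho)$ on $\Theta$. The first bound, integrated along paths from $\Sigma$, shows that $\Theta$ contains a neighborhood of $\Sigma$ of fixed radius. Apply Theorem 4 to $2A$ and $B$ with error $\rho\varepsilon$. ∎

**Remark 2.** The lower bound concerns convex shapes attached to the bodies. Mollifying the locally Lipschitz function $\alpha_{\rm ex}$ in the pose gives, on bounded sets, error $O(\varepsilon)$ and $k$th derivative $O(\varepsilon^{1-k})$ in every dimension. That approach requires an integral over poses for each pair, and its level sets need not be contact sets of convex bodies.

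## VIII. HOCBFs for Torque Control

Consider the system $\ddot q=f(q,\dot q)+g(q)u$ with state $x=(q,\dot q)$ and nominal control $u_n(x)$. Let $h=\alpha^\star(\theta(q))-\alpha_0$ with $1<\alpha_0<3$. For fixed gains $k_1,k_2>0$, the HOCBF constraint
$$\ddot h+(k_1+k_2)\dot h+k_1k_2h\ge0$$
has the form $a(x)^\top u\ge b(x)$. Let $\pi(x)$ be the input closest to $u_n(x)$ that satisfies this single constraint.

**Proposition 1.** Suppose that $f,g,u_n$ are $\mathcal C^1$, $g$ is invertible, and $\theta(q)$ is smooth with surjective derivative. Use the scaling functions of Theorem 3. At all states of a fixed compact set with $\theta(q)\in\Theta$, we have $\|\pi\|\le C/\varepsilon$, and $\pi$ is locally Lipschitz with constant $CE_3(\varepsilon)$.

*Proof.* Here $a=g^\top\nabla_qh$, so $\|a\|\asymp1$ by the gradient bounds in the proof of Corollary 1. Theorem 3 and the chain rule give $\|Da\|+|b|\le CE_2$ and $\|Db\|\le CE_3$. The claims follow from
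$$\pi=u_n+\max(0,\,b-a^\top u_n)\,\frac{a}{\|a\|^2}$$
and $E_2^2\le E_3$. ∎

## IX. Discussion and Conclusion

We have strengthened the differentiability theorem of [1] to derivative bounds of optimal worst-case order for smoothed convex bodies. For polytopes with body-fixed scaling functions, the best second derivative has order $1/\varepsilon$ in every dimension. From the third derivative on, a logarithmic factor is unavoidable for $n\ge3$ and avoidable for $n=2$. We have not optimized the constants or studied the cost of evaluating (8) and (9), and real-time implementation is left open.

## Appendix

### A. Proof of Theorem 2

By (5), $M$ is positive definite on $\nu^\perp$, so Theorem 1(a) gives the smoothness. We rescale the Lagrangian so that Lemma 2 applies with bounded data. Constants here depend only on $n,k,b$.

Put $T=\sqrt\tau\,N^{-1/2}$ and $\delta=\sqrt{\tau/\Lambda}$. Since $\Lambda^{-1}I\preceq N\preceq2\Lambda I$,

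$$
\|T\|\le\tau/\delta\le1,\qquad \|T^{-1}\|\le\sqrt2/\delta,\qquad \delta^2\le\tau\le1 .
\tag{12}
$$

Let $f=\mathcal F_A(\cdot,\theta)$, with all gradients evaluated at $p^\star$. Define $Q_A,Q_B$ by
$$
\begin{aligned}
f(p^\star+Tz)&=f(p^\star)+\nabla f^\top Tz+\tau Q_A(z),\\
F_B(p^\star+Tz)&=1+\nabla F_B^\top Tz+\tau Q_B(z).
\end{aligned}
$$
Both vanish to first order at $0$. Their Hessians at $0$ are bounded, since $M\preceq N$ and $b^{-2}\le\lambda^\star\le b^2$. Their derivatives of orders $3,\dots,k$ at $0$ are bounded by (6) and polarization.

For $\zeta=(v,\Omega)$, consider the pose $(o+\delta v,e^{\delta\Omega}R)$. At this pose, the objective at $p^\star+Tz$ is $f(p^\star+\Phi)$, where
$$\Phi(z,\zeta)=o-p^\star+e^{-\delta\Omega}(p^\star+Tz-o-\delta v).$$
Write the multiplier as $\lambda^\star+\tau m/\delta$, and put $\hat\nu=T\nu/\delta$ and $\beta=\|\nabla F_B\|$. Since $\nabla f=-\lambda^\star\nabla F_B$, the Lagrangian divided by $\tau$ equals a constant plus

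$$
W=\frac{\nabla f^\top(\Phi-Tz)}{\tau}+Q_A(T^{-1}\Phi)+\left(\lambda^\star+\frac{\tau m}{\delta}\right)Q_B(z)+\beta m\,\hat\nu^\top z .
\tag{13}
$$

We have $\hat\nu=\sqrt\Lambda N^{-1/2}\nu$ and $I-\hat\nu\hat\nu^\top=N^{-1/2}MN^{-1/2}\succeq0$. Together with $N\preceq2\Lambda I$, this gives $1/2\le\|\hat\nu\|^2\le1$.

The map $\Phi$ is affine in $z$, and $\Phi(z,0)=Tz$. For $j\ge1$, at the origin,
$$\|\partial_\zeta^j\Phi\|\le C\delta^j,\qquad \|\partial_\zeta^j\partial_z\Phi\|\le C\delta^j\|T\| .$$
By (12), the derivatives of $T^{-1}\Phi$ of orders $1,\dots,k$ are bounded there. So are those of $(\Phi-Tz)/\tau$ of orders $2,\dots,k$. Hence all derivatives of (13) of orders $2,\dots,k$ are bounded at the origin.

The Hessian of $W$ in $(z,m)$ at the origin is
$$\begin{bmatrix}I-\hat\nu\hat\nu^\top&\beta\hat\nu\\ \beta\hat\nu^\top&0\end{bmatrix}.$$
It is the identity on $\hat\nu^\perp\times\{0\}$. On the orthogonal complement, it is a bounded $2\times2$ matrix with determinant $-\beta^2\|\hat\nu\|^2\le-1/(2b^2)$. Its inverse is therefore bounded.

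Up to a constant, the critical value of $W$ is $\tau^{-1}\alpha^\star(o+\delta v,e^{\delta\Omega}R)$. Lemma 2 gives $\|D^k\alpha^\star(\theta)\|\le C\tau\delta^{-k}$, which is (7). ∎

### B. Proof of Lemma 4

For a planar convex body $S$, the distribution $r_S=\sigma_S+\sigma_S''$ is a nonnegative measure whose mass is the perimeter. When it is smooth and positive, it is the radius of curvature [23]. Write $r_i=r_{S_i}$. For $|\phi|\le\pi$, direct calculation gives

$$
w(\phi)\asymp\frac{\mu^3}{(\mu+|\phi|)^4},\qquad |w^{(j)}(\phi)|\le \frac{C\,w(\phi)}{(\mu+|\phi|)^{j}} .
\tag{14}
$$

In particular, $\int|\phi|w\le C\mu$. Thus each use of $\mathcal T$ in (9) changes a support function by at most $C\mu$. Polarity inverts scale factors, so
$$(1-C\mu)A^\circ\subset S_4\subset(1+C\mu)A^\circ .$$
This proves the accuracy claim. All four bodies lie between $c\mathbb B$ and $C\mathbb B$. Moreover, $r_{\mathcal TS}=r_S*w+\mu$, so $r_1$ and $r_3$ are smooth with values in $[\mu,C/\mu]$.

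Say that a positive function $f$ *has scale $d$* at a point if $|f^{(j)}|\le C_jfd^{-j}$ there for all $j\ge1$. Products and fixed real powers preserve this property. By (14), $r_1$ and $r_3$ have scale $\mu$ everywhere.

*Step 1: Polarity.* Let $S$ be $S_1$ or $S_3$, and let $g=\sigma_S$. Suppose that $r_S$ has scale $d$ at $\vartheta$, where $d\le C$ and $d\,r_S(\vartheta)\le C$.

The boundary of $S^\circ$ has polar radius $1/g(\vartheta)$ and normal angle $\phi=\vartheta+\arctan(g'/g)$. The curvature formula in polar coordinates gives

$$
r_{S^\circ}(\phi)=\frac{(g^2+g'^2)^{3/2}}{g^3\,r_S},\qquad \frac{d\vartheta}{d\phi}=\frac{g^2+g'^2}{g\,r_S}.
\tag{15}
$$

Here $g\asymp1$ and $|g'|\le C$. From $g''=r_S-g$, induction gives $|g^{(j+1)}|\le Cd^{-j}$. Both expressions in (15) are therefore comparable to $1/r_S$ and have scale $d$ as functions of $\vartheta$. Repeated application of $\partial_\phi=(d\vartheta/d\phi)\,\partial_\vartheta$ shows that

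$$
r_{S^\circ}(\phi)\asymp1/r_S(\vartheta),\qquad r_{S^\circ}\text{ has scale }d\,r_S(\vartheta)\text{ at }\phi .
\tag{16}
$$

Taking $S=S_1$ and $d=\mu$, we find that $r_2$ has scale $\mu/r_2$ everywhere. In particular, $1/r_2$ is $(C/\mu)$-Lipschitz.

*Step 2: The second average.* We claim that $r_3$ has scale $\mu\max(1,1/r_3)$. Fix $\phi_0$, put $r=r_3(\phi_0)$, and let $c_0\le1$ be a small constant. If $r\ge c_0$, the claim follows from the scale $\mu$. Otherwise set $d=c_0\mu/r$, so that $\mu\le d\le1$.

Since $w\ge c/\mu$ on $[-\mu,\mu]$, some point within $\mu$ of $\phi_0$ has $r_2\le Cr$. For small $c_0$, the Lipschitz bound on $1/r_2$ then gives $r_2\le2Cr$ within distance $2d$ of $\phi_0$. On this interval,
$$|r_2^{(j)}|\le Cr_2^{j+1}\mu^{-j}\le Crd^{-j}.$$

Take a smooth cutoff $0\le\chi\le1$ supported in this interval, equal to 1 within distance $d$ of $\phi_0$, with $|\chi^{(j)}|\le Cd^{-j}$. For $j\ge1$,
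$$r_3^{(j)}=(\chi r_2)^{(j)}*w+\big((1-\chi)r_2\big)*w^{(j)} .$$
At $\phi_0$, the first term has magnitude at most $Crd^{-j}$. By (14), the second has magnitude at most $Cd^{-j}(r_2*w)(\phi_0)\le Crd^{-j}$. This proves the claim.

*Step 3: The gauge.* The scale $d=\mu\max(1,1/r_3)$ satisfies $d\le1$ and $dr_3\le C$. By (16), $r_4\in[c\mu,C/\mu]$, and $r_4$ has scale $\mu\max(1,1/r_4)\le C$.

The Hessian formula for a 1-homogeneous planar function is (10) with $\omega=r_4(\arg p)$. Consequently,
$$\frac{d^2}{dt^2}\gamma(p+tv)=\det(p,v)^2\,\frac{r_4(\arg(p+tv))}{\|p+tv\|^3}.$$
At $t=0$, the $i$th derivatives of $\arg(p+tv)$ and $\|p+tv\|^{-3}$ are $O(\|v\|^i)$. Differentiating $j-2$ more times gives (11). ∎

### C. Proof of Theorem 4

Constants here depend only on $A,B,k,b$, and $\varepsilon$ is sufficiently small. Put $L=\ln(1/\varepsilon)$ and $K=k2^{k+1}+2$. Fix an edge of $A$ and a supporting hyperplane that meets $A$ exactly in this edge.

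We use the following observation twice. Let $\chi$ be a fixed smooth, compactly supported probability density on $\mathbb R$, and let $0<\delta\le1$. If $|f|\le C\varepsilon$ within distance $\delta$ of its support, then moving the differences onto $\chi$ gives

$$
\int\big[f(y+\delta)+f(y-\delta)-2f(y)\big]\chi(y)\,dy=O(\varepsilon\delta^2).
\tag{17}
$$

*Step 1: A face of $B$.* Choose world coordinates $(x,z)\in\mathbb R^{n-1}\times\mathbb R$ in which $B\subset\{z\le0\}$ and $B\cap\{z=0\}$ is a facet. Put the origin in the relative interior of an $(n-2)$-dimensional face of this facet. We may arrange that the facet lies in $\{x_1\ge0\}$ and contains
$$H=\{x:\ x_1\ge0,\ \|x\|\le2r\}$$
for a fixed $0<r\le1$. Checking the vertices shows that $z\le c\min(0,x_1)$ on $B$.

Let $G(x)=\inf\{-z:(x,z)\in\tilde B\}$, with $\inf\varnothing=+\infty$. This function is convex, and

$$
G\le0\ \text{ on }H,\qquad G(x)\ge c\max(0,-x_1)-C\varepsilon\ \text{ for all }x .
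\tag{18}
$$

Thus $|G|\le C\varepsilon$ on $H$. By convexity, every subgradient $\xi$ of $G$ satisfies

$$
\|\xi\|\le C\varepsilon^{1/2}\quad\text{at points with }x_1\ge\tfrac12\varepsilon^{1/2},\ \|x\|\le\tfrac32r .
\tag{19}
$$

*Step 2: A nearly straight segment.* We find a segment $q+su$, $0\le s\le a$, with $\|u\|=1$ and contained in $\{\|x\|\le r\}$, such that

$$
(q+su)_1=\ell\,(1+Ks/a)\quad\text{for some }\ell\ge\varepsilon^{1/2},
\tag{20}
$$

$$
G(q)+G(q+au)-2G(q+au/2)\le C\varepsilon a^2 .
\tag{21}
$$

Its length will satisfy $a\asymp1$ for $n=2$ and $a\asymp L^{-1/2}$ for $n\ge3$.

For $n=2$, fix $a\le r/2$ smaller than a quarter of the chosen edge of $A$. Take $u=1$ and $q=\ell=a/K$. Then (21) follows from $|G|\le C\varepsilon$.

For $n\ge3$, restrict $G$ to the $(x_1,x_2)$-plane. Take $\chi$ supported in $[-r/2,r/2]$ and put
$$\bar G(x_1)=\int G(x_1,y)\chi(y)\,dy .$$
This function is convex and $O(\varepsilon)$ on $[0,r]$. Its right derivative therefore satisfies $|x_1\bar G'(x_1)|\le C\varepsilon$ on $(0,r/2]$.

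Let $\ell_i=\varepsilon^{1/2}(K+1)^i$, and let $m\asymp L$ be the last index with $\ell_m\le\varepsilon^{1/4}$. The difference
$$d_i=\bar G(\ell_i)+\bar G(\ell_{i+1})-2\bar G\left(\frac{\ell_i+\ell_{i+1}}2\right)$$
is the integral of $\min(x_1-\ell_i,\ell_{i+1}-x_1)$ over $(\ell_i,\ell_{i+1})$ against the nonnegative measure $d\bar G'$. Hence
$$\sum_{i<m}d_i\le\int_{(\ell_0,\ell_m]}x_1\,d\bar G'=\big[x_1\bar G'-\bar G\big]_{\ell_0}^{\ell_m}\le C\varepsilon .$$
So $d_i\le C\varepsilon/L$ for some $i<m$.

Put $\delta=L^{-1/2}$ and consider the segments from $(\ell_i,y\mp\delta)$ to $(\ell_{i+1},y\pm\delta)$. They have a common length $a\asymp\delta$ and satisfy (20) with $\ell=\ell_i$. Average the left side of (21) over the two signs and over $y$ with density $\chi$. By (17), the result is $d_i+O(\varepsilon\delta^2)\le C\varepsilon a^2$. One of these segments therefore satisfies (21).

*Step 3: An edge of $A$.* Place $A$ above $\{z=0\}$, with the chosen supporting hyperplane equal to $\{z=0\}$ and the chosen edge on the line $q+\mathbb Ru$. Write points of the placed body as $(q+su+y,z)$, where now $y\perp u$. Checking the vertices gives $z\ge c\|y\|$ on $A$, so

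$$
z\ge c\|y\|-C\varepsilon\quad\text{on the placed copy of }\tilde A .
\tag{22}
$$

Let $g(s)$ be the least height of a point of this copy with coordinate $s$. It is convex, and $-C\varepsilon\le g\le0$ along the edge. Apply (17) to $g$, with $\delta=a/2$ and a density supported in the middle half of the edge. After sliding the body along $u$, we may assume that $[0,a]$ lies within the edge and

$$
g(0)+g(a)-2g(a/2)\le C\varepsilon a^2 .
\tag{23}
$$

Call this pose $(o,R)$. Note that $\|o\|\le C$.

Let $\varphi(s)=g(s)+G(q+su)$. Subgradients of $g$ at $a/2$ and of $G$ at $q+au/2$ determine a supporting line $\varphi_0+\beta s$ of $\varphi$ at $a/2$. Since $|\varphi|\le C\varepsilon$ on $[0,a]$, we have $|\beta|\le C\varepsilon/a$ and $|\varphi_0|\le C\varepsilon$. The excesses of $\varphi$ over this line at $0$ and $a$ are nonnegative, and their sum is bounded by (21) and (23). Thus

$$
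\varphi(s)\le\varphi_0+\beta s+C\varepsilon a^2,\qquad s\in\{0,a\}.
\tag{24}
$$

*Step 4: Rocking the edge.* Identify $q,u$ with $(q,0),(u,0)$, and let $e_n$ be the vertical unit vector. Put $\Omega=ue_n^\top-e_nu^\top$ and $v=\Omega(o-q)$. Consider the poses
$$\theta(t,\zeta)=(o+tv+\zeta e_n,\ e^{t\Omega}R).$$
For $\zeta=0$, the point $(q+su+y,z)$ moves to
$$x_t=q+su+y+O(|t|),\qquad z_t=z-ts+O(t^2).$$
For $|t|\le\varepsilon^{3/4}$, let $V(t)$ be the largest lift $\zeta$ at which the bodies meet. Then $\theta(t,V(t))\in\Sigma$, and

$$
V(t)=\max\big[-z_t-G(x_t)\big],
\tag{25}
$$

where the maximum is over the points of the placed copy of $\tilde A$.

To bound $V$ from below, take $s\in\{0,a\}$ and a point with $z=g(s)$. By (22), $\|y\|\le C\varepsilon$. By (19), $G(x_t)\le G(q+su)+C\varepsilon^{5/4}$. Since $\varepsilon^{5/4}\le\varepsilon a^2$, (24) gives

$$
V(t)+\varphi_0\ge\max\{0,(t-\beta)a\}-C\varepsilon a^2 .
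\tag{26}
$$

To bound $V$ from above, take a maximizer in (25). Since $V(t)\ge-C\varepsilon$, it satisfies $z+G(x_t)\le C\varepsilon^{3/4}$. By (18) and (22),
$$\|y\|\le C\varepsilon^{3/4},\qquad (x_t)_1\ge-C\varepsilon^{3/4}.$$
Now (20) gives $\ell(1+Ks/a)\ge-C\varepsilon^{3/4}\ge-\ell$, so $s\ge-2a/K$. The two subgradient inequalities from Step 3, together with (19), give
$$z+G(x_t)\ge\varphi_0+\beta s-C\varepsilon^{5/4}.$$
Hence $V(t)+\varphi_0\le(t-\beta)s+C\varepsilon^{5/4}$, and therefore

$$
V(t)+\varphi_0\le\frac{2a}{K}(\beta-t)+C\varepsilon a^2\qquad\text{for }t\le\beta .
\tag{27}
$$

Let $\eta=C_1\varepsilon a^2$ dominate the errors in (26) and (27). Put $\Delta=K\eta/a$ and $t_j=\beta+(1-j)\Delta$ for $0\le j\le k$. All these points satisfy $|t_j|<\varepsilon^{3/4}$. Then
$$V(t_0)+\varphi_0\ge(K-1)\eta,\qquad |V(t_j)+\varphi_0|\le2k\eta\quad(1\le j\le k).$$
By the choice of $K$,

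$$
\sum_{j=0}^k(-1)^j\binom kjV(t_j)\ge(K-1-k2^{k+1})\,\eta=\eta .
\tag{28}
$$

*Step 5: From $V$ to $h$.* Let $V(t,x)$ be the largest lift after an additional horizontal translation $x$. It is the upper boundary function of the Minkowski difference of $\tilde B$ and the body at pose $\theta(t,0)$, so it is concave in $x$.

We have $|V(t,x)|\le C\varepsilon^{3/4}$ for $\|x\|\le\varepsilon^{1/2}/4$. The upper bound follows from (18) and (22), and the lower bound from the point with $s=0$ used in (26). By concavity, $V(t,\cdot)$ is 1-Lipschitz near $x=0$. Also, the vertical axis passes through the interior of the Minkowski difference, which varies continuously with $t$. Hence $V(t)$ is continuous.

Since $h$ vanishes on the graph of $V(t,\cdot)$, its horizontal gradient at $\theta(t,V(t))$ is no larger in norm than its vertical derivative. Thus $\hat h(t,\zeta)=h(\theta(t,\zeta))$ satisfies
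$$\hat h=0,\qquad|\partial_\zeta\hat h|\ge\frac1{\sqrt2\,b}\qquad\text{on the graph of }V .$$
The implicit function theorem now gives $V\in\mathcal C^k$.

Let $P=\max(1,\sup_U\|D^kh\|)$, which we may assume finite. Put $d=cP^{-1/(k-1)}$, with $c$ small enough that the following function uses only poses in $U$ on the unit disk:
$$(t',\zeta')\mapsto d^{-1}\,\hat h\big(t+dt',\ V(t)+d\zeta'\big).$$
This function vanishes at the center, and its first and $k$th derivatives are bounded by $C$ on the disk. Its Taylor polynomial of degree $k-1$ is therefore bounded on the disk. Hence all its derivatives of order at most $k$ are bounded at the center. Its $\zeta'$-derivative there is bounded away from zero, so implicit differentiation gives $d^{k-1}|V^{(k)}(t)|\le C$. That is, $|V^{(k)}|\le CP$.

Finally, (28) implies $\eta\le\Delta^k\sup|V^{(k)}|$. Consequently,
$$P\ge c\,\eta\,\Delta^{-k}\ge c\,\varepsilon^{1-k}a^{2-k}\ge cE_k(\varepsilon).$$
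The right side exceeds 1 for small $\varepsilon$, so $P=\sup_U\|D^kh\|$. ∎
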